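\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\HH}{\mathbf{H}}
\newcommand{\II}{\mathbf{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Sym}{\operatorname{Sym}}

\begin{document}

\title{On the Polarization Speed of Matrix-Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The symmetries of a channel over a finite Abelian group are known to restrict its polarization levels. We ask when they also make polarization fast, uniformly in the group, and we settle this for symmetries given by fixed integer matrices. Fix finitely many nonsingular $r\times r$ integer matrices. Consider the channels on $K^r$ that are symmetric under them, where $K$ is a finite Abelian group of order prime to their determinants, and let $q=|K|^r$. Suppose that the matrices do not act as a finite group on any nonzero invariant subquotient of $\QQ^r$. Then $O(\log\log q)$ polarization steps bring any fixed proportion (less than one) of the synthetic channels within any fixed distance of invariant subgroups, and this order is optimal in the worst case. For every other set of matrices, and all large primes $p$, we construct symmetric channels over $\FF_p^r$ that need $\Omega((\log p)^2)$ steps. A single matrix is on the fast side if and only if none of its eigenvalues is a root of unity.
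\end{abstract}

\section{Introduction}

Polar codes \cite{Arikan} rest on a recursive transformation that splits copies of a channel into better and worse synthetic channels. When the transformation uses the addition of a finite Abelian group $G$, the synthetic channels approach projections of $G$ onto its quotients \cite{ParkBarg,SahebiPradhan,NasserTelatar}. The kernels of these projections are the polarization levels. Nasser \cite{Nasser} showed that if a channel is symmetric under every automorphism of $G$, then its levels are characteristic subgroups. His argument treats one automorphism at a time, so any group of symmetries confines the levels to the subgroups that it preserves.

That argument gives no rate, and the rates in \cite{GV,BGNRS} depend on the alphabet. Some dependence is unavoidable without symmetry. Over a large prime alphabet, one step can change the entropy by only a small fraction of its range \cite[Remark 1]{GV}, and polarization on the circle can be very slow \cite{SGKW}. In this paper, we study how far Nasser's theorem can be made quantitative, and which symmetries remove the dependence on the group.

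We fix a finite set of nonsingular integer matrices, acting on $G=K^r$ for every finite Abelian group $K$ of order prime to their determinants. Theorem \ref{theMain} shows that there are two possibilities. If the matrices act as a finite group on some nonzero invariant subquotient of $\QQ^r$, then some symmetric channels need a number of steps of order at least $(\log|G|)^2$. Otherwise, the proportion of synthetic channels that are not $\delta$-determined by an invariant subgroup after $n$ steps is at most $C2^{-cn}\sqrt{(\log|G|)/\delta}$, where $C$ and $c>0$ depend only on the matrices. The criterion is arithmetic. A matrix can be on the fast side even though it acts as a rotation on an invariant real plane.

The closest earlier work is the entropic Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao \cite{GGMT1,GGMT2}. It bounds the distance from a random variable to a subgroup by its entropic doubling, times a constant that depends on the exponent of the group. We borrow their method, which finds nearly independent sums in an array of independent variables and applies an entropic Balog--Szemer\'edi--Gowers inequality to them. Their use of torsion is replaced here by a unit, obtained from Dirichlet's theorem, whose integer multiples are short sums of symmetries. The theorem of \cite{GGMT1} was combined with symmetry in \cite{ASSV} to study binary Reed--Muller codes. A qualitative precedent is the growth of entropy under convolution of measures on the circle that are invariant under multiplication by an integer \cite{LMP}.

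Section \ref{secPre} fixes the notation. Section \ref{secUni} defines uniform polarization and gives a sufficient condition for it. Section \ref{secEra} shows that no amount of automorphic symmetry brings the worst-case number of steps below order $\log\log|G|$. Section \ref{secAmp} introduces ample channels and proves that they polarize uniformly; automorphic-symmetric channels are a special case. Section \ref{secMat} contains the classification of matrix symmetries.

\section{Preliminaries}
\label{secPre}

The input group $(G,+)$ is finite and Abelian, of order $q$, and it is allowed to vary. All random variables take finitely many values, and logarithms are in base $2$. Entropy and mutual information are written $\HH$ and $\II$.

A \emph{source} is a pair $V=(X;Y)$ of random variables with $X\in G$. We put $h(V)=\HH(X|Y)$. Two sources are \emph{isomorphic} if they have the same law after a bijective relabeling of $Y$. We identify a channel $W$ with the source formed by a uniform input and its output, so that its symmetric capacity is $I(W)=\log q-h(W)$. Given independent copies $(X_1;Y_1)$ and $(X_2;Y_2)$ of $W$, Ar{\i}kan's transformation produces
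\[
W^-=(X_1-X_2;\,Y_1,Y_2),\qquad W^+=(X_2;\,X_1-X_2,Y_1,Y_2).
\]
For a word $s$ over $\{-,+\}$, the channel $W^s$ is obtained by applying the letters of $s$ from left to right. We write $W_n=W^{s_1\ldots s_n}$, where $s_1,s_2,\ldots$ are independent fair signs. The \emph{gap} of $W$ is
\[
\Delta(W)=h(W^-)-h(W)=h(W)-h(W^+).
\]
Thus $0\le\Delta(W)\le\log q$, and $h(W_n)$ is a martingale with increments $\pm\Delta(W_n)$.

\begin{definition}[\cite{Nasser}]
A channel $W=(X;Y)$ is \emph{$\delta$-determined} by a subgroup $H$ if both $I(W)$ and $\II(X\bmod H;Y)$ differ from $\log|G/H|$ by less than $\delta$.
\end{definition}

Nasser and Telatar \cite{NasserTelatar} proved that, for every $W$ and every $\delta>0$, the probability that $W_n$ is $\delta$-determined by some subgroup tends to $1$.

An automorphism $f$ of $G$ is a \emph{symmetry} of $W$ if $W(\pi_f(y)|f(x))=W(y|x)$ for some permutation $\pi_f$ of the outputs. In this case $(f(X);Y)$ is isomorphic to $(X;Y)$. The symmetries form a group $\Sym(W)$, and $W$ is \emph{automorphic-symmetric} if this group contains every automorphism.\footnote{Contrary to \cite[Example 3]{Nasser}, this is a real restriction over $\ZZ_q$ for $q>2$, since multiplication by any unit is an automorphism.} The proof of \cite[Lemma 3]{Nasser} shows that $\Sym(W)\subset\Sym(W^\pm)$. Negation is always a symmetry of $W^-$, as one sees by exchanging the two copies.

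For independent $G$-valued variables $X,X',X''$, we have
\begin{gather}
\HH(X\pm X')\ge\max\{\HH(X),\HH(X')\},\label{eqMon}\\
\HH(X+X'+X'')-\HH(X+X')\le\HH(X'+X'')-\HH(X').\label{eqKV}
\end{gather}
The \emph{Ruzsa distance} between two sources, taken to be independent, is
\[
\dd\big((X;Y),(X';Y')\big)=\HH(X-X'|Y,Y')-\tfrac12\HH(X|Y)-\tfrac12\HH(X'|Y').
\]
It is symmetric and satisfies the triangle inequality. For these facts, see \cite{Tao} and \cite[Appendix A]{GGMT1}; the conditional versions follow by averaging. A subgroup $H$ also stands for the uniform distribution on $H$ with no side information. Note that $\Delta(W)=\dd(W,W)\le2\dd(W,H)$.

\begin{lemma}
\label{lemDist}
If $\delta>2\dd(W,H)$, then $W$ is $\delta$-determined by $H$. Conversely, if $W$ is $\delta$-determined by $H$, then $\dd(W,H)<3\delta/2$. If moreover $\delta\le1/3$, then $H$ is invariant under $\Sym(W)$.
\end{lemma}
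\begin{proof}
Put $a=\HH(X\bmod H|Y)$ and $a'=\log|H|-\HH(X|X\bmod H,Y)$. Both are nonnegative, and
\[
\dd(W,H)=\tfrac12(a+a'),\quad I(W)-\log|G/H|=a'-a,\quad\log|G/H|-\II(X\bmod H;Y)=a.
\]
This gives the first two claims. The third is the argument of \cite[Lemma 5]{Nasser}. For a symmetry $f$, we have $\dd(W,f(H))=\dd(W,H)$. Hence $\log(|H+f(H)|/|H|)=\dd(H,f(H))<3\delta\le1$, which forces $f(H)=H$.
\end{proof}

The second part of the next lemma is a form of the fibring inequality of \cite{GGMT1}.

\begin{lemma}
\label{lemGap}
We have $\dd(W,W^\pm)\le\frac32\Delta(W)$ and $\Delta(W^-)+\Delta(W^+)\le2\Delta(W)$. In particular, $\Delta(W_n)$ and $\sqrt{\Delta(W_n)}$ are supermartingales.
\end{lemma}
\begin{proof}
Take independent copies $(X_i;Y_i)$ of $W$, and condition every entropy on all the $Y_i$. Write $h=h(W)$ and $\Delta=\Delta(W)$. By \eqref{eqKV}, $\HH(X_0-X_1+X_2)\le h+2\Delta$. Also, $\HH(X_0-X_2|X_1-X_2)\le h+\Delta$. These two bounds give the first claim.

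Now let $D=X_1-X_2-X_3+X_4$. Exchanging the second and third copies leaves $D$ unchanged, so
\[
h(W^{+-})=\HH(X_2-X_4|X_1-X_2,X_3-X_4)\le\HH(X_2-X_4|D)=\HH(X_3-X_4|D)=h(W^{-+}).
\]
The left end equals $h-\Delta+\Delta(W^+)$, and the right end equals $h+\Delta-\Delta(W^-)$.
\end{proof}

\section{Uniformly Polarizing Families of Channels}
\label{secUni}

In this section, the channels of a family may have different input groups.

\begin{definition}
A family $\mathcal W$ \emph{polarizes uniformly} if there are $C,c>0$ such that, for all $W\in\mathcal W$, $\delta>0$ and $n\ge0$,
\begin{equation}
\label{eqUni}
\mathbb P\big(W_n\text{ is not $\delta$-determined by any $\Sym(W)$-invariant subgroup}\big)\le C2^{-cn}\sqrt{\frac{\log q}{\delta}}.
\end{equation}
\end{definition}

The only obstacle to uniform polarization is a channel whose gap stays almost constant for many steps, as it does for Gaussian noise on the real line.

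\begin{definition}
A channel $W$ is \emph{$(n,\eta)$-steady} if $\Delta(W)>0$ and $|\Delta(W^s)-\Delta(W)|\le\eta\Delta(W)$ for every word $s$ of length at most $n$.
\end{definition}

\begin{proposition}
\label{propUni}
Let $n_1\ge1$ and $0<\eta\le1$. Suppose that $\mathcal W$ is closed under $W\mapsto W^\pm$ and contains no $(n_1,\eta)$-steady channel. Then $\mathcal W$ polarizes uniformly. Moreover, every $W\in\mathcal W$ has a $\Sym(W)$-invariant subgroup $H$ with
\begin{equation}
\label{eqOne}
\dd(W,H)\le C'\Delta(W).
\end{equation}
The constants $C$, $c$ and $C'$ depend only on $n_1$ and $\eta$.
\end{proposition}
\begin{proof}
We follow the square root of the gap, in the manner of \cite{GV}. Let $W\in\mathcal W$ with $\Delta(W)>0$. For some $j\le n_1$, the ratio $\xi=\Delta(W_j)/\Delta(W)$ satisfies $|\xi-1|>\eta$ with probability at least $2^{-j}$. On that event, $|\sqrt\xi-1|\ge\eta/3$. Since $\EE\xi\le1$,
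\[
\EE\sqrt\xi=\tfrac12\EE(1+\xi)-\tfrac12\EE(\sqrt\xi-1)^2\le\lambda,\qquad\text{where }\lambda=1-2^{-n_1-1}\eta^2/9.
\]
By Lemma \ref{lemGap}, $\EE\sqrt{\Delta(W_{n_1})}\le\lambda\sqrt{\Delta(W)}$. This also holds if $\Delta(W)=0$. Iterating, we get
\begin{equation}
\label{eqDecay}
\EE\sqrt{\Delta(W_n)}\le\lambda^{\lfloor n/n_1\rfloor}\sqrt{\Delta(W)}.
\end{equation}

Put $C_1=n_1/(1-\lambda)$. By \eqref{eqDecay} and Markov's inequality, with probability at least $1/2$,
\[
\sum_{i\ge0}\Delta(W_i)\le\Big(\sum_{i\ge0}\sqrt{\Delta(W_i)}\Big)^2\le4C_1^2\Delta(W).
\]
Fix $0<\delta\le1/3$. For large $n$, the channel $W_n$ is $\delta$-determined by some subgroup $H$ with probability greater than $1/2$. Choose a sequence of signs for which both events occur. By Lemma \ref{lemDist}, $H$ is invariant under $\Sym(W_n)\supset\Sym(W)$. By Lemma \ref{lemGap} and the triangle inequality,
\[
\dd(W,H)\le\tfrac32\sum_{i<n}\Delta(W_i)+\dd(W_n,H)\le6C_1^2\Delta(W)+\tfrac32\delta.
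\]
There are finitely many subgroups, so letting $\delta\to0$ gives \eqref{eqOne} with $C'=6C_1^2$.

Finally, apply \eqref{eqOne} and Lemma \ref{lemDist} to $W_n$. The event in \eqref{eqUni} requires $\Delta(W_n)\ge\delta/(2C')$. Markov's inequality, \eqref{eqDecay} and $\Delta(W)\le\log q$ now give \eqref{eqUni}.
\end{proof}

\section{Ordered Erasure Channels}
\label{secEra}

For fixed $\delta$, the bound \eqref{eqUni} becomes small after $O(\log\log q)$ steps. We show that this order cannot be lowered, using erasure channels of the kind studied in \cite{ParkBarg,SIF}.

\begin{proposition}
\label{propEra}
Let $p$ be a prime and let $r,m\ge1$. There is an automorphic-symmetric channel $W$ on $G=(\ZZ_{p^m})^r$ such that, whenever $2^n\le(m+1)^2/9$, no $W^s$ with $s\in\{-,+\}^n$ is $\frac1{16}$-determined by a subgroup.
\end{proposition}
\begin{proof}
The output is $(J,X\bmod p^JG)$, where $J\in\{0,\ldots,m\}$ is independent of $X$ and
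\[
\mathbb P(J<j)=\sin^2\frac{\pi j}{2(m+1)},\qquad0\le j\le m+1.
\]
The subgroups $p^jG$ are characteristic, so $W$ is automorphic-symmetric.

Given the output of a synthetic channel, its input is uniform on a coset of $p^JG$ for a random $J$. A minus step replaces $J$ by the minimum of two independent copies, and a plus step replaces it by the maximum. So $z_j=\mathbb P(J<j)$ becomes $2z_j-z_j^2$ or $z_j^2$. Since the conditional entropy is $r\log p\sum_{j=1}^mz_j$, the gap is $r\log p\sum_{j=1}^mz_j(1-z_j)$.

Write $z_j=\sin^2\varphi_j$ with $\varphi_j\in[0,\pi/2]$. A plus step maps $\varphi$ to $\arcsin(\sin^2\varphi)$, whose derivative is $2\sin\varphi/\sqrt{1+\sin^2\varphi}\le\sqrt2$. A minus step is conjugate to this map by $\varphi\mapsto\pi/2-\varphi$. After $n$ steps, we still have $\varphi_0=0$ and $\varphi_{m+1}=\pi/2$, and consecutive angles differ by at most $2^{n/2}\pi/(2m+2)\le\pi/6$. Hence some $\varphi_j$ lies in $[\pi/6,\pi/3]$, and $\Delta(W^s)\ge3/16$. On the other hand, a $\delta$-determined channel has gap less than $3\delta$, by Lemma \ref{lemDist}.
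\end{proof}

With $p$ and $r$ fixed, these channels need at least $2\log\log q-O(1)$ steps.

\section{Ample Channels}
\label{secAmp}

\begin{definition}
Let $b\ge1$. A channel $W$ is \emph{$b$-ample} if, for every integer $L\ge1$, there is an automorphism $u$ of $G$ with the following property. Each of the maps $u,2u,3u,\ldots,2^Lu$ is a sum of at most $bL$ maps of the form $\pm f$ with $f\in\Sym(W)$.
\end{definition}

The automorphism $u$ need not be a symmetry of $W$. This freedom will be essential in Section \ref{secMat}.

We will show that an ample channel cannot be steady. From a steady ample channel we construct a nearby source that behaves almost like a subgroup. Such a source keeps the entropy martingale close to its starting point, whereas steadiness makes this martingale spread like a simple random walk.

For a source $(Z;R)$, let $Z_1,Z_2$ be conditionally independent copies of $Z$ given $R$, and put
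\[
\tau(Z;R)=\HH(Z_1+Z_2|R)-\HH(Z|R).
\]
The next lemma is the entropic Balog--Szemer\'edi--Gowers inequality \cite{Tao}, in the form given in \cite[Appendix A]{GGMT1}. We include its short proof.

\begin{lemma}
\label{lemBSG}
For jointly distributed $G$-valued variables $T,T'$ with sum $\Sigma$,
\[
\tau(T;\Sigma)\le3\II(T;T')+2\HH(\Sigma)-\HH(T)-\HH(T').
\]
\end{lemma}
\begin{proof}
Let $(T_1,T_1')$ and $(T_2,T_2')$ be conditionally independent copies of $(T,T')$ given $\Sigma$. Put $D=T_1+T_2-\Sigma=T_1-T_2'=T_2-T_1'$. By submodularity,
\[
\HH(D)+\HH(D,T_1,T_1')\le\HH(D,T_1)+\HH(D,T_1').
\]
The second term on the left is $2\HH(T,T')-\HH(\Sigma)$. Each term on the right is at most $\HH(T)+\HH(T')$. Hence $\HH(T_1+T_2|\Sigma)\le\HH(D)\le\HH(\Sigma)+2\II(T;T')$. Now subtract $\HH(T|\Sigma)=\HH(T)+\HH(T')-\II(T;T')-\HH(\Sigma)$.
\end{proof}

\begin{lemma}
\label{lemWalk}
Let $V=(X;Y)$ be a channel, and let $(Z;R)$ be an independent source. For every $m\ge0$,
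\[
\EE\big|h(V_m)-\HH(Z|R)\big|\le2\HH(X+Z|Y,R)-h(V)-\HH(Z|R)+m\,\tau(Z;R).
\]
\end{lemma}
\begin{proof}
Write $a(V)=\HH(X+Z|Y,R)$ and $\tau=\tau(Z;R)$. Take two independent copies of $V$, independent of $(Z_1,Z_2,R)$. Conditioning every entropy on $(Y_1,Y_2,R)$, we have
\begin{align*}
a(V^-)+a(V^+)&=\HH(X_1-X_2+Z_1)+\HH(X_2+Z_2|X_1-X_2,Z_1)\\
&\le\HH(X_1-X_2+Z_1,\;X_2+Z_2)\\
&\le\HH(X_1+Z_1+Z_2)+\HH(X_2+Z_2)\stackrel{(a)}{\le}2a(V)+\tau,
\end{align*}
where (a) follows from \eqref{eqKV}. So the expectation of $2a(V_i)-h(V_i)-\HH(Z|R)$ grows by at most $\tau$ in each step. By \eqref{eqMon}, this quantity is at least $|h(V_i)-\HH(Z|R)|$.
\end{proof}

\begin{lemma}
\label{lemSteady}
For every $b\ge1$, there are $n_1\ge1$ and $0<\eta\le1$ such that no $b$-ample channel, over any group, is $(n_1,\eta)$-steady.
\end{lemma}
\begin{proof}
For an integer $L\ge2$, let $w=2^k$ be the least power of two with $w\ge bL$. Put $\rho=2k+3$ and $\mu=2\rho+9$. Since $\mu=O(\log(bL))$, we can fix $L$ so that $L\ge12\mu^3$. Set
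\[
n=2^L,\qquad m=12\mu^2,\qquad\theta=\frac1{2nL},\qquad n_1=n+2k+m+1,\qquad\eta=\frac{\theta}{n_1}.
\]

Suppose that $W$ is $b$-ample and $(n_1,\eta)$-steady. All inequalities below are homogeneous, so we may change the unit of entropy to make $\Delta(W)=1$. We then replace $W$ by $W^-$. The new channel is $b$-ample, it has negation as a symmetry, and $|\Delta(W^s)-1|\le\eta$ for all words of length less than $n_1$. Let $\sigma(s)$ be the number of minus signs in $s$ less the number of plus signs. Then
\begin{equation}
\label{eqLinear}
|h(W^s)-h(W)-\sigma(s)|\le\theta\qquad\text{for all words of length less than }n_1.
\end{equation}
Negation is a symmetry of every $W^s$. We may therefore replace $X_1-X_2$ by $X_1+X_2$ in the definitions of both transformations without changing any $W^s$, up to isomorphism. We do so in Steps 1 and 2. Let $V$ be obtained from $W$ by $n$ minus steps, and put $h_0=h(W)+n$.

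\emph{Step 1: Nearly independent sums.}
Take independent copies $(X_x;Y_x)$ of $W$, indexed by $x\in\{0,1\}^n$. Let $Y$ be the list of all the outputs, and put
\[
S=\sum_xX_x,\qquad U_i=\sum_{x:\,x_i=1}X_x,\qquad T_t=U_1+\cdots+U_t,\qquad g(t)=\HH(T_t|S,Y).
\]
The source $(S;Y)$ is isomorphic to $V$.

Let $P_i$ be the list of the sums $\sum_{x_1,\ldots,x_i}X_x$, one for each value of $(x_{i+1},\ldots,x_n)$. Then $(U_i;P_i,Y)$ is isomorphic to $W^s$, where $s$ has length $n$ and its only plus sign is in position $i$. The list $P_i$ determines $S,U_{i+1},\ldots,U_n$, and $P_n=S$. Permuting the coordinates of $x$ permutes the $U_i$ and fixes $S$. So \eqref{eqLinear} gives
\begin{align*}
\HH(U_i|U_{i+1},\ldots,U_n,S,Y)&\ge h_0-2-\theta,\\
\HH(U_i|S,Y)=\HH(U_n|S,Y)&\le h_0-2+\theta.
\end{align*}
By the chain rule, $\sum_i\HH(U_i|S,Y)-\HH(U_1,\ldots,U_n|S,Y)\le2n\theta=1/L$.

For $2t\le n$, put $T_t'=T_{2t}-T_t$. The variables $T_t$ and $T_t'$ are functions of disjoint sets of the $U_i$, and a permutation of the coordinates exchanges them. Therefore
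\begin{equation}
\label{eqInd}
\II(T_t;T_t'|S,Y)\le1/L,\qquad\HH(T_t'|S,Y)=g(t).
\end{equation}
For every $1\le t\le n$, we also have
\begin{equation}
\label{eqLow}
g(t)\ge\HH(U_1|U_2,\ldots,U_n,S,Y)\ge h_0-2-\theta.
\end{equation}

\emph{Step 2: An upper bound from the symmetries.}
Let $u$ be the automorphism that ampleness provides for our $L$. Fix $t\le n$. We have $T_t=\sum_xc_xX_x$, where $c_x=x_1+\cdots+x_t\le2^L$. Write $c_xu=f_{x,1}+\cdots+f_{x,w}$, where each $f_{x,j}$ is a symmetry of $W$ or the zero map. Then
\[
u(T_t)=B_1+\cdots+B_w,\qquad\text{where }B_j=\sum_xf_{x,j}(X_x).
\]

Let $F(i)$ be the entropy of the sum of the inputs of $i$ independent copies of $V$, given their outputs. By \eqref{eqKV}, $F$ is concave. By \eqref{eqLinear}, $|F(2^j)-h_0-j|\le\theta$ for $j\le2k$. Hence
\[
F(w+1)-F(w)\le\frac{F(w)-F(w/2)}{w/2}\le\frac{2+4\theta}{w}.
\]

Take $w^2$ fresh independent copies of $V$, split them into $w$ groups of $w$ copies, and let $N_j$ be the sum of the inputs in group $j$. Let $\bar Y$ consist of $Y$ and all the fresh outputs. We claim that $\HH(B_j+N_j|\bar Y)\le F(w+1)$. Indeed, by \eqref{eqMon}, replacing each zero map $f_{x,j}$ by the identity can only increase this entropy. After that replacement all the maps are symmetries, and $(B_j;Y)$ is isomorphic to $V$.

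Given $\bar Y$, the variables $N_1,\ldots,N_w$ and $B=(B_1,\ldots,B_w)$ are independent. With $N=N_1+\cdots+N_w$, we obtain
\begin{align*}
\HH(u(T_t)+N|\bar Y)-F(w^2)&=\II(B;u(T_t)+N|\bar Y)\\
&\le\II(B;B_1+N_1,\ldots,B_w+N_w|\bar Y)\\
&\le\sum_{j=1}^w\big(\HH(B_j+N_j|\bar Y)-F(w)\big)\le2+4\theta.
\end{align*}
So $\HH(u(T_t)+N|\bar Y)\le h_0+2k+2+5\theta\le h_0+\rho$. Let $(S';Y')$ be one of the fresh copies of $V$. Using \eqref{eqMon} and the fact that $u$ is a bijection, we conclude that
\begin{equation}
\label{eqUp}
g(t)\le\HH(u(T_t)|Y)\le\HH(S'+u(T_t)|Y',Y)\le h_0+\rho.
\end{equation}

\emph{Step 3: A source with small doubling.}
By \eqref{eqLow} and \eqref{eqUp}, $g(2^L)-g(1)\le\rho+3$. So some $t\in\{1,2,4,\ldots,2^{L-1}\}$ satisfies $g(2t)-g(t)\le(\rho+3)/L$. For this $t$, put
\[
Z=u(T_t),\qquad R=(T_{2t},S,Y).
\]
Apply Lemma \ref{lemBSG} to $(T_t,T_t')$ for each value of $(S,Y)$, and average. The automorphism $u$ does not change any of the entropies, so \eqref{eqInd} gives
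\[
\tau(Z;R)\le\frac3L+2\big(g(2t)-g(t)\big)\le\frac\mu L.
\]
By \eqref{eqInd} and \eqref{eqLow}, we also have
\[
\HH(Z|R)=2g(t)-\II(T_t;T_t'|S,Y)-g(2t)\ge g(t)-\frac{\rho+4}{L}\ge h_0-3.
\]
Since $R$ includes $Y$, \eqref{eqUp} gives $\HH(S'+Z|Y',R)\le h_0+\rho$.

\emph{Step 4: The contradiction.}
Insert these three bounds and $h(V)\ge h_0-\theta$ in Lemma \ref{lemWalk}. We get
\[
\EE\big|h(V_m)-\HH(Z|R)\big|\le2\rho+4+\frac{m\mu}{L}\le2\rho+4+1<\mu.
\]
On the other hand, \eqref{eqLinear} shows that $h(V_m)$ is within $\theta$ of $h_0+\sigma$, where $\sigma$ is a sum of $m$ independent fair signs. By symmetry, $\EE|\sigma+y|\ge\EE|\sigma|$ for every real $y$. H\"older's inequality, with $\EE\sigma^2=m$ and $\EE\sigma^4\le3m^2$, gives $\EE|\sigma|\ge\sqrt{m/3}=2\mu$. Thus $2\mu-\theta<\mu$, which is false.
\end{proof}

\begin{proposition}
\label{propAmple}
For each $b\ge1$, the family of all $b$-ample channels polarizes uniformly and satisfies \eqref{eqOne}, with constants that depend only on $b$.
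\end{proposition}
\begin{proof}
The family is closed under $W\mapsto W^\pm$, because $\Sym(W)\subset\Sym(W^\pm)$. Combine Lemma \ref{lemSteady} with Proposition \ref{propUni}.
\end{proof}

As a first case, we obtain a quantitative form of \cite[Theorem 1]{Nasser}.

\begin{corollary}
\label{corAut}
Automorphic-symmetric channels over all finite Abelian groups satisfy \eqref{eqUni} and \eqref{eqOne} with absolute constants and characteristic subgroups.
\end{corollary}
\begin{proof}
Let $c$ be an even integer. For each prime $p\mid q$, there is a residue modulo $p$ that differs from both $0$ and $c$. By the Chinese remainder theorem, $c$ is a sum of two units modulo $q$. So every integer is a sum of at most three units. Multiplication by a unit is an automorphism, and hence these channels are $3$-ample, with $u$ the identity.
\end{proof}

\section{Matrix-Symmetric Channels}
\label{secMat}

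Fix a finite set $\cM$ of nonsingular $r\times r$ integer matrices. Let $\Gamma$ be the set of all products of elements of $\cM$, including the identity. If $K$ is a finite Abelian group whose order is prime to the determinants of the matrices in $\cM$, then these matrices act on $K^r$ as automorphisms.

\begin{definition}
A channel is \emph{$\cM$-symmetric} if its input group is $K^r$ for such a group $K$, and every matrix in $\cM$ is one of its symmetries.
\end{definition}

\begin{definition}
We say that $\cM$ has a \emph{finite constituent} if there are $\cM$-invariant subspaces $E_1\subsetneq E_2\subset\QQ^r$ such that $\Gamma$ induces only finitely many maps on $E_2/E_1$.
\end{definition}

The induced maps are invertible, so in this case they form a finite group.

Let $\mathcal R$, $\cA$ and $\cA_\RR$ be the spans of $\Gamma$ over $\ZZ$, $\QQ$ and $\RR$. They are rings of matrices, and $\mathcal R$ is a lattice in $\cA_\RR$. We use the operator norm. For $\beta\in\mathcal R$, let $\ell(\beta)$ be the least number of terms in a representation $\beta=\pm\gamma_1\pm\gamma_2\pm\cdots$ with $\gamma_i\in\Gamma$.

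\begin{definition}
An element $\beta\in\cA_\RR$ is \emph{cheap} if there is a constant $C$ such that, for every $t\in\RR$, some $\beta_t\in\mathcal R$ satisfies
\[
\|t\beta-\beta_t\|\le C,\qquad\ell(\beta_t)\le C\log(2+|t|).
\]
The set of cheap elements is denoted by $\cN$.
\end{definition}

The set $\cN$ is a real subspace, and it is stable under left and right multiplication by $\Gamma$. It is therefore a two-sided ideal of $\cA_\RR$.

For $\gamma\in\Gamma$, let $\Pi_\gamma$ be the spectral projection of $\gamma$ associated with its eigenvalues of modulus greater than $1$. It is a polynomial in $\gamma$ with real coefficients.

\begin{lemma}
\label{lemCheap}
For every $\gamma\in\Gamma$, the projection $\Pi_\gamma$ is cheap.
\end{lemma}
\begin{proof}
Implicit constants depend only on $\gamma$. The matrices $\gamma^{-j}\Pi_\gamma$ lie in $\RR[\gamma]$ and tend to zero exponentially fast. Given $t$, we can thus choose $j=O(\log(2+|t|))$ with $\|t\gamma^{-j}\Pi_\gamma\|\le1$. This matrix is a real polynomial in $\gamma$ of degree less than $r$, with bounded coefficients. Multiplying by $\gamma^j$, we get $t\Pi_\gamma=Q(\gamma)$, where $Q$ has degree less than $j+r$ and bounded coefficients.

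Let $\chi$ be the characteristic polynomial of $\gamma$, which is monic with integer coefficients. For $i=j+r-1,\ldots,r$, in this order, add $y_ix^{i-r}\chi(x)$ to $Q(x)$, choosing $y_i\in[0,1)$ so that the coefficient of $x^i$ becomes an integer. This changes neither $Q(\gamma)$ nor the higher coefficients. In total, each coefficient changes by at most the sum of the absolute values of the coefficients of $\chi$.

Let $\beta_t$ be the value at $\gamma$ of the terms of degree at least $r$ in the final polynomial. Then $\ell(\beta_t)=O(j)$. The other $r$ terms contribute a matrix of bounded norm.
\end{proof}

\begin{lemma}
\label{lemUnit}
If $\cM$ has no finite constituent, then there are a unit $u$ of the ring $\mathcal R$ and an element $\nu\in\cN$ with $\|u-\nu\|\le1/2$.
\end{lemma}
\begin{proof}
Let $\mathcal J$ be the radical of $\cA$. It is nilpotent, and $\cA/\mathcal J=\prod_i\cA_i$, where each $\cA_i$ is a simple algebra whose center $\mathbb K_i$ is a number field. We have $\cA_i\otimes_\QQ\RR=\prod_v\cA_{i,v}$, where $v$ runs over the archimedean places of $\mathbb K_i$, and each $\cA_{i,v}$ is a simple real algebra.

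We first show that, for each $i$, the image of $\cN$ in $(\cA/\mathcal J)\otimes\RR$ contains some factor $\cA_{i,v_i}$. The elements of $\cA$ that annihilate all composition factors of $\QQ^r$ form a nilpotent ideal. So each $\cA_i$ acts on one of these composition factors. As $\cM$ has no finite constituent, the image of $\Gamma$ in $\cA_i$ is infinite. It lies in a lattice, so it is unbounded.

Suppose that every $\gamma\in\Gamma$, acting on $\cA_i$ by left multiplication, had all its eigenvalues in the closed unit disc. Then the traces of the products $\gamma\gamma'$ on $\cA_i$ would be bounded. The image of $\Gamma$ spans $\cA_i$, and the trace form of $\cA_i$ is nondegenerate, so this image would be bounded. Hence some $\gamma$ has an eigenvalue of modulus greater than $1$ on $\cA_i$, and $\Pi_\gamma$ has a nonzero image in $\cA_i\otimes\RR$. By Lemma \ref{lemCheap}, $\Pi_\gamma\in\cN$. The image of $\cN$ is an ideal, so it contains a whole factor $\cA_{i,v_i}$.

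By Dirichlet's unit theorem \cite[Ch.~I, \S7]{Neukirch}, the ring of integers $\mathcal O_i$ of $\mathbb K_i$ has a unit $u_i$ with $|u_i|_v<1$ at every archimedean place $v\ne v_i$. If $v_i$ is the only archimedean place, we take $u_i=1$.

Put $\mathcal O=\prod_i\mathcal O_i$, and let $\bar{\mathcal R}$ be the image of $\mathcal R$ in $\cA/\mathcal J$. Since $\bar{\mathcal R}$ spans $\cA/\mathcal J$ over $\QQ$, we have $D\mathcal O\subset\bar{\mathcal R}$ for some integer $D\ge1$. The ring $\mathcal O/D\mathcal O$ is finite, so some positive power of $(u_i)_i$ lies in $1+D\mathcal O$, and so does its inverse. This power is a unit of $\bar{\mathcal R}$. Let $u\in\mathcal R$ be a lift of it. Then $u$ is a unit of $\mathcal R$, because $\mathcal R\cap\mathcal J$ is nilpotent.

If $\cN=\cA_\RR$, we take $\nu=u$. Otherwise, $\cA_\RR/\cN$ is, modulo a nilpotent ideal, a product of factors $\cA_{i,v}$ with $v\ne v_i$. In each of these factors, $u$ is a central scalar of modulus less than $1$. So the image of $u$ in $\cA_\RR/\cN$ has spectral radius less than $1$, and its powers tend to zero. We finish by replacing $u$ with a large power.
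\end{proof}

\begin{proposition}
\label{propFast}
If $\cM$ has no finite constituent, then there is $b$, depending only on $\cM$, such that every $\cM$-symmetric channel is $b$-ample.
\end{proposition}
\begin{proof}
Take $u$ and $\nu$ from Lemma \ref{lemUnit}. Implicit constants depend only on $\cM$. Let $L\ge1$ and $1\le c\le2^L$. Since $\cN$ is an ideal,
\[
cu^L=c(u-\nu)^L+\nu',\qquad\nu'\in\cN.
\]
The first term has norm at most $1$, so $\|\nu'\|\le2^{O(L)}$.

Expand $\nu'$ in a fixed basis of $\cN$, and use the cheapness of each basis element. We obtain $\beta\in\mathcal R$ with $\ell(\beta)=O(L)$ and $\|\nu'-\beta\|=O(1)$. Now $cu^L-\beta$ is an element of the lattice $\mathcal R$ with bounded norm. It belongs to a fixed finite set, and so $\ell(cu^L)=O(L)$.

The ring $\mathcal R$ acts on $K^r$. Its unit $u^L$ acts as an automorphism, and the elements of $\Gamma$ act as symmetries of the channel.
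\end{proof}

We turn to the other case. The following channels are symmetrized versions of noise that is uniform on an interval.

\begin{proposition}
\label{propSlow}
If $\cM$ has a finite constituent, then there is an integer $k\ge1$ with the following property. For every sufficiently large prime $p$, some $\cM$-symmetric channel $W$ on $\FF_p^r$ satisfies:
\begin{itemize}
\item $\Delta(W)\le k$, and $\dd(W,H)\ge\frac18\log p$ for every subgroup $H$.
\item If $n\le(\log p)^2/(1024k^2)$, then with probability at least $1/2$, the channel $W_n$ is not $1$-determined by any subgroup.
\end{itemize}
\end{proposition}
\begin{proof}
Let $E_1\subsetneq E_2$ give the finite constituent, and put $\Lambda_i=E_i\cap\ZZ^r$. Both $\Lambda_i$ are direct summands of $\ZZ^r$, and $\Gamma$ acts on the lattice $\Lambda_2/\Lambda_1$ as a finite group. Choose a set $\Omega\subset\Lambda_2$ of representatives for the orbit of one primitive vector of $\Lambda_2/\Lambda_1$, and let $k=|\Omega|$.

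Let $p$ be a prime that divides none of the determinants, with $\log p\ge4(k+1)$. Let $H_1$ be the image of $\Lambda_1$ in $\FF_p^r$. Every $\omega\in\Omega$ is nonzero in $\FF_p^r/H_1$. For $0\le j\le\lfloor\log p\rfloor$, define
\[
N^{(j)}=U+\sum_{\omega\in\Omega}N_\omega\,\omega,
\]
where $U$ is uniform on $H_1$, each $N_\omega$ is uniform on $\{0,\ldots,2^j-1\}$, and all these variables are independent. Every matrix in $\cM$ preserves $H_1$ and permutes $\Omega$ modulo $\Lambda_1$. So it preserves the law of $N^{(j)}$.

Put $e_j=\HH(N^{(j)})-\log|H_1|$. Then $e_0=0$, and $e_j\ge j$ by \eqref{eqMon}. Passing from $j$ to $j+1$ adds one independent bit to each $N_\omega$, so $e_{j+1}\le e_j+k$. We can therefore choose $j$ with
\[
\tfrac12\log p\le e_j\le\tfrac12\log p+k.
\]
Write $N=N^{(j)}$, and let $W$ be the channel with output $X+N$. It is $\cM$-symmetric, and $h(W)=\HH(N)$.

The negative of $N_\omega$ has the law of a translate of $N_\omega$. Hence
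\[
\Delta(W)=\HH\Big(N+\sum_{\omega\in\Omega}N_\omega'\,\omega\Big)-\HH(N),
\]
where the $N_\omega'$ are fresh independent copies. Add the $k$ new terms one at a time. By \eqref{eqKV}, each raises the entropy by at most $\HH((N_\omega+N_\omega')\omega)-\HH(N_\omega\omega)\le(j+1)-j$. Thus $\Delta(W)\le k$.

For every subgroup $H$, the number $\log|H|$ is an integer multiple of $\log p$. Therefore
\begin{equation}
\label{eqFar}
\big|h(W)-\log|H|\big|\ge\tfrac12\log p-k\ge\tfrac14\log p+1.
\end{equation}
By \eqref{eqMon}, the left side is at most $2\dd(W,H)$. This proves the first claim.

Let $\kappa$ be the first time at which $\Delta(W_\kappa)>4k$. By Lemma \ref{lemGap} and the maximal inequality for nonnegative supermartingales, $\mathbb P(\kappa<\infty)\le1/4$. The increments of the stopped martingale $h(W_{\min\{n,\kappa\}})$ are at most $4k$ in absolute value. Chebyshev's inequality gives
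\[
\mathbb P\Big(|h(W_n)-h(W)|\ge\tfrac14\log p\Big)\le\frac14+\frac{256k^2n}{(\log p)^2}\le\frac12.
\]
Outside this event, \eqref{eqFar} shows that $|h(W_n)-\log|H||>1$ for every $H$. So $W_n$ is not $1$-determined.
\end{proof}

\begin{theorem}
\label{theMain}
Let $\cM$ be a finite set of nonsingular $r\times r$ integer matrices. The family of $\cM$-symmetric channels polarizes uniformly if and only if $\cM$ has no finite constituent. More precisely:
\begin{enumerate}
\item If $\cM$ has no finite constituent, then \eqref{eqUni} and \eqref{eqOne} hold with constants that depend only on $\cM$. The resulting number of steps, $O(\log\log q)$, is of optimal order in the worst case.
\item If $\cM$ has a finite constituent, then there is $c>0$ such that, for every large prime $p$, some $\cM$-symmetric channel on $\FF_p^r$ has at least half of its synthetic channels not $1$-determined by any subgroup, at every depth $n\le c(\log p)^2$. No constant makes \eqref{eqOne} hold for the whole family.
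\end{enumerate}
\end{theorem}
\begin{proof}
The first part follows from Propositions \ref{propFast} and \ref{propAmple}. For its optimality, apply Proposition \ref{propEra} with a fixed prime that divides none of the determinants. The second part is Proposition \ref{propSlow}, and it contradicts \eqref{eqUni} as $p\to\infty$.
\end{proof}

\begin{corollary}
\label{corOne}
For a single nonsingular integer matrix $M$, the $\{M\}$-symmetric channels polarize uniformly if and only if no eigenvalue of $M$ is a root of unity.
\end{corollary}
\begin{proof}
The eigenvalues of $M$ on a finite constituent are roots of unity. Conversely, if a $j$-th root of unity is an eigenvalue, then the kernel of $M^j-I$ in $\QQ^r$ is a finite constituent.
\end{proof}

\begin{corollary}
If $\cM$ acts irreducibly on $\QQ^r$, then the $\cM$-symmetric channels polarize uniformly if and only if $\Gamma$ is infinite.
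\end{corollary}
\begin{proof}
The only nonzero invariant subquotient is $\QQ^r$ itself.
\end{proof}

\begin{example}
Let $r=1$ and $\cM=\{2\}$. Over groups of odd order, symmetry under $x\mapsto2x$ already gives the rate of Corollary \ref{corAut}, up to the values of the constants. On $\ZZ_{2^m-1}$, this symmetry generates a group of order only $m$.
\end{example}

\begin{example}
Let $\cM$ be the set of all $2^rr!$ signed permutation matrices. For odd $p$, they act irreducibly on $\FF_p^r$. By Lemma \ref{lemDist}, every $\cM$-symmetric channel on $\FF_p^r$ polarizes only to almost perfect and almost useless channels. By Theorem \ref{theMain}, this can nevertheless take $\Omega((\log p)^2)$ steps for fixed $r$. A symmetry group can thus exclude all intermediate levels without making polarization fast.
\end{example}

\begin{example}
Let $M$ be the companion matrix of the Salem polynomial $x^4-x^3-x^2-x+1$. Two of its eigenvalues lie on the unit circle, so $M$ preserves a Gaussian measure on a real plane. Evaluation at one of these eigenvalues shows that $\ell(cI)\ge c$, so the identity cannot serve as the unit in the proof of Proposition \ref{propFast}. No eigenvalue is a root of unity, however, and Corollary \ref{corOne} gives uniform polarization on $K^4$ for all finite Abelian groups $K$.
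\end{example}

\section{Discussion}

The constants produced by Lemma \ref{lemSteady} are far too large to be of use at practical block lengths, and we have not tried to improve them. Our results bound the time needed to reach the invariant subgroups. They do not say which invariant subgroups occur with positive probability.

Theorem \ref{theMain} keeps the matrices fixed while $K$ varies. Symmetries that change with the alphabet are not classified here. For a subgroup $A$ of $\FF_p^\times$ with $\log p\ge4(|A|+1)$, the construction of Proposition \ref{propSlow} applies with $\Omega=A$ and $H_1=\{0\}$. It gives a channel that is symmetric under $A$ and needs at least $(\log p)^2/(1024|A|^2)$ steps. We do not know whether symmetry under every subgroup of order at least $(\log p)^2$, say, is enough for uniform polarization.

\end{document}
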